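# A Short Proof of the Precise Asymptotics for Transfer under Covariate Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang, Wu, Ré, and Su determined the variance of least squares on the pooled samples of two tasks with different population covariances. For $n$ samples in dimension $p$ with $\varphi>4$ bounded moments, their error bound is $p^{1/2}n^{2/\varphi-3/2+c}$, and their proof goes through an anisotropic local law. We give an elementary proof that quotes no result from random matrix theory. We write the predicted matrix as a sum of $n$ deterministic terms and replace these terms by the samples, one at a time. The mean squared error then obeys a linear recursion, which identifies the limit and bounds the fluctuations in one step. A short argument with rank-one updates controls the small eigenvalues. The proof needs only four moments and improves the error to order $p^{1/2}n^{-3/2}$.

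## 1 Introduction

By how much does a second data set reduce the variance of least squares, if its covariates follow a different distribution? Yang et al. (2025, Theorem 3) answer this question in high dimensions. They express the variance through two scalar equations in the sample sizes and the singular values of a covariate shift matrix, and they prove a nearly optimal error bound. Their comparisons between different covariate shifts rest on this formula.

The theorem concerns a single trace, but its proof first establishes a local law for a whole resolvent. This paper estimates the trace directly.

### 1.1 Problem Setup

A source task ($i=1$) and a target task ($i=2$) provide data $Y^{(i)}=X^{(i)}\beta+\varepsilon^{(i)}$, where $X^{(i)}\in\mathbb R^{n_i\times p}$. The rows of $X^{(i)}$ have covariance $\Sigma^{(i)}$. The noise entries have mean zero and variance $\sigma^2$, and are independent of each other and of the covariates. Let
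$$n=n_1+n_2,\qquad \hat\Sigma={X^{(1)}}^\top X^{(1)}+{X^{(2)}}^\top X^{(2)}.$$
The hard parameter sharing (HPS) estimator is least squares on all $n$ samples. Given the covariates, it is unbiased with covariance $\sigma^2\hat\Sigma^{-1}$. Its expected excess risk on the target task is therefore
$$L_{\mathrm{var}}=\sigma^2\operatorname{tr}\big[\Sigma^{(2)}\hat\Sigma^{-1}\big].$$

### 1.2 Summary of Results

Theorem 2 approximates $L_{\mathrm{var}}$ by the formula of Yang et al., with an error of order $\sigma^2p^{1/2}n^{-3/2}$ in probability. It implies their theorem over its whole range of parameters. The proof has two ingredients.

- First, exchanging one sample for a suitable multiple of its covariance changes the relevant traces only slightly. The mean change is at most of order $1/n$ times the error accumulated so far, plus a negligible term (Lemma 3).
- Second, this estimate needs only a bound on the trace of the fourth power of the inverse. Such a bound follows from the fact that leverage scores sum to at most $p$, together with a scalar recursion (Lemma 4).

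The tools are the Sherman–Morrison formula, the variance of a quadratic form, and textbook inequalities. Gaussian and non-Gaussian covariates are treated together, and there is no truncation or complex spectral parameter. No stability analysis of the two scalar equations is needed, because we use only their exact solution.

### 1.3 Related Work

The only earlier proof of the theorem that we know is the original one. It truncates the entries, linearizes the matrix, and proves stability of the self-consistent equations by a contraction argument. It then derives entrywise, averaged, and anisotropic local laws for Gaussian data, and removes the Gaussian assumption by two comparison arguments. Along the way it imports extreme eigenvalue bounds, fluctuation averaging, the polynomial method of Bloemendal et al. (2014), and the comparison method of Knowles and Yin (2017). The resulting local law is of independent interest, and we do not reprove it.

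A more classical route to such formulas combines leave-one-out identities, concentration of traces, and stability of a fixed point (Bai and Silverstein, 2010). The closest result of this kind is due to Louart (2026), who allows different covariances and treats them by successive replacements of classes. That work obtains the rate of our theorem under second moment bounds on quadratic forms. Stark and Dörnemann (2026) obtain the rate for one covariance under four moments. Both keep the spectral parameter in a compact subset of $\mathbb C\setminus[0,\infty)$, whereas $L_{\mathrm{var}}$ is the value at zero. In related statistical work, Song et al. (2026) study pooled interpolation for $p>n$, and Wu et al. (2026) study pooled ridge regression with commuting covariances.

Our method has several precedents. Adding rank-one terms successively goes back to Marchenko and Pastur (1967). The closest argument is that of Cheng and Montanari (2024), who treat ridge regression with one covariance. They add samples one at a time while lowering a data-dependent multiple of the covariance, and control the error by a martingale. We use the same kind of path but fix the weights in advance. The path then ends exactly at the matrix of interest, and a second moment recursion suffices. It can also be seen as a discrete version of the method of characteristics (von Soosten and Warzel, 2019).

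Tracking an inverse trace under rank-one updates is the idea behind the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013). Higher inverse powers serve as potentials in Lee and Sun (2015). The leverage identity in the proof of Lemma 4 is standard; see Yaskov (2016) and Mourtada (2022) for related uses.

### 1.4 Organization

Section 2 gives the assumptions and a change of variables. Section 3 states the theorem and explains the argument, and Section 4 concludes. Appendix A collects the elementary tools, and Appendix B contains the complete proof.

## 2 Preliminaries

### 2.1 Data Model and Assumptions

Let $X^{(i)}=Z^{(i)}(\Sigma^{(i)})^{1/2}$, where $\Sigma^{(1)}$ and $\Sigma^{(2)}$ are deterministic and positive definite. The covariate shift matrix is $M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2}$. Its singular values are $\lambda_1\ge\dots\ge\lambda_p>0$.

**Assumption 1.** *For a constant $\tau\in(0,1)$:*

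1. *The entries of $Z^{(1)}$ and $Z^{(2)}$ are jointly independent, with mean zero, variance one, and fourth moment at most $\tau^{-1}$.*
2. *$\lambda_1\le\tau^{-1}$.*
3. *$n_2\ge(1+\tau)p$ and $1\le n_1\le\tau^{-1}n_2$.*

These conditions follow from Assumption 1 of Yang et al. (2025). Their bound $\tau^{-1}$ on a moment of order $\varphi>4$ gives item 1. Their condition that both covariances have spectrum in $[\tau,\tau^{-1}]$ gives item 2. Item 3 is among their conditions.

### 2.2 The Variance as an Inverse Trace

We list the whitened samples with the *target samples first*. Let $x_1,\dots,x_{n_2}$ be the rows of $Z^{(2)}$, and let $x_{n_2+1},\dots,x_n$ be the rows of $Z^{(1)}M$, all written as columns. Then $A_k:=\mathbb E[x_kx_k^\top]$ equals $I$ for $k\le n_2$ and $M^\top M$ for $k>n_2$. Moreover,
$$S:=\sum_{k=1}^nx_kx_k^\top=(\Sigma^{(2)})^{-1/2}\,\hat\Sigma\,(\Sigma^{(2)})^{-1/2},\qquad L_{\mathrm{var}}=\sigma^2\operatorname{tr}S^{-1}.\tag{1}$$

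## 3 Covariate Shifts

### 3.1 Main Result

**Theorem 2 (Variance under covariate shifts).** *Suppose Assumption 1 holds. The system*
$$\alpha_1+\alpha_2=1-\frac pn,\qquad \alpha_1+\frac1n\sum_{i=1}^p\frac{\lambda_i^2\alpha_1}{\lambda_i^2\alpha_1+\alpha_2}=\frac{n_1}n\tag{2}$$
*has a unique positive solution. For every $\delta\in(0,1)$ there are constants $C$ and $n_0$, depending only on $\tau$ and $\delta$, with the following property. If $n\ge n_0$, then with probability at least $1-\delta$ the matrix $\hat\Sigma$ is invertible and*
$$\Big|L_{\mathrm{var}}-\frac{\sigma^2}{n}\operatorname{tr}\big[(\alpha_1M^\top M+\alpha_2I)^{-1}\big]\Big|\le C\sigma^2p^{1/2}n^{-3/2}.\tag{3}$$

Theorem 3 of Yang et al. (2025) asserts (3) with $n^{2/\varphi+c}$ in place of $C$, for any fixed $c>0$, with probability tending to one as $p\to\infty$. For each $\delta$, the factor $n^{2/\varphi+c}$ eventually exceeds $C$. Their statement therefore follows from Theorem 2.

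The idea of the proof is as follows. Define
$$T=n(\alpha_1M^\top M+\alpha_2I),\qquad w_k=\frac{n\alpha_i}{n_i}\quad\text{if sample $k$ belongs to task $i$}.$$
Then $T=\sum_kw_kA_k$, and (3) compares $\operatorname{tr}S^{-1}$ with $\operatorname{tr}T^{-1}$. We join $S_0=T$ to $S_n=S$ by the path
$$S_k=\sum_{j\le k}x_jx_j^\top+\sum_{j>k}w_jA_j.\tag{4}$$
Consider a matrix with inverse $H$. Adding $w_kA_k$ to it lowers the inverse by about $w_kHA_kH$. Adding $x_kx_k^\top$ instead lowers the inverse by about $HA_kH/(1+\operatorname{tr}[A_kH])$ on average. The system (2) says exactly that these two expressions agree at $H=T^{-1}$. Thus the path starts with no error, and to leading order it drifts only in proportion to the error it has already made.

### 3.2 An Illustrative Example

If $M=I$, then $T=(n-p)I$ and $w_k=1-p/n$. The path starts from a ridge penalty of size $n-p$ and gives up $1-p/n$ of it for each sample received. The trace of the inverse stays near $p/(n-p)$ throughout.

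If the data are also Gaussian and $n>p+3$, the inverse Wishart moments (von Rosen, 1988) give
$$\operatorname{Var}\big(\operatorname{tr}S^{-1}\big)=\frac{2p(n-1)}{(n-p)(n-p-1)^2(n-p-3)}.$$
So the error in (3) has the order of the standard deviation in this case. This formula is not used in the proof.

## 4 Conclusion

The variance formula for HPS under covariate shifts follows from second moment calculations for rank-one updates. The proof uses the samples only through their independence, their second moment matrices, and the variance bound (7) below. It therefore also covers samples with dependent coordinates that satisfy (7). We have not addressed the bias under model shifts, which Yang et al. (2025) study by separate methods.

## Appendix A. Basic Tools

### A.1 Notations and Matrix Facts

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. Inversion reverses this order on positive definite matrices. For $H\succeq0$, let
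$$N(H)=\big(p^{-1}\operatorname{tr}H^4\big)^{1/4}.$$
The function $N$ is monotone for $\preceq$, since each ordered eigenvalue is. We have $\|H\|\le p^{1/4}N(H)$, and Jensen's inequality gives $\operatorname{tr}H^5\ge pN(H)^5$. Hölder's inequality for Schatten norms, followed by Jensen's inequality, gives
$$\big|\operatorname{tr}[B_1HB_2H\cdots B_jH]\big|\le\|B_1\|\cdots\|B_j\|\;pN(H)^j,\qquad 1\le j\le4.\tag{5}$$
For $H\succ0$, the Sherman–Morrison formula reads
$$(H^{-1}+xx^\top)^{-1}=H-\frac{Hxx^\top H}{1+x^\top Hx}.\tag{6}$$

### A.2 Concentration Estimates

Let $z$ be a row of $Z^{(1)}$ or $Z^{(2)}$, and let $B$ be deterministic and symmetric. Expanding the square gives
$$\operatorname{Var}(z^\top Bz)=\sum_i(\mathbb Ez_i^4-1)B_{ii}^2+2\sum_{i\ne j}B_{ij}^2\le2\tau^{-1}\operatorname{tr}B^2.$$
Apply this to $B$ or to $MBM^\top$. With $\kappa=2\tau^{-5}$, we obtain for every $k$
$$\mathbb E[x_k^\top Bx_k]=\operatorname{tr}[A_kB],\qquad \operatorname{Var}(x_k^\top Bx_k)\le\kappa\operatorname{tr}B^2.\tag{7}$$
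Also, any random variable $V\ge0$ with mean $v$ satisfies
$$0\le\mathbb E\frac1{1+V}-\frac1{1+v}=\mathbb E\frac{(V-v)^2}{(1+v)^2(1+V)}\le\frac{\operatorname{Var}V}{(1+v)^2}.\tag{8}$$

## Appendix B. Proofs for the Covariate Shift Setting

Section B.1 derives (3) from two lemmas. Section B.2 treats the system (2), and Sections B.3 and B.4 prove the lemmas.

### B.1 Proof of Theorem 2

Consecutive matrices on the path (4) share the part
$$R_k=\sum_{j<k}x_jx_j^\top+\sum_{j>k}w_jA_j,$$
so that $S_{k-1}=R_k+w_kA_k$ and $S_k=R_k+x_kx_k^\top$. For a parameter $K\ge1$, define the decreasing events
$$\Omega_k=\big\{R_j\succ0\text{ and }N(R_j^{-1})\le K/n\text{ for all }1\le j\le k\big\}.$$
The event $\Omega_k$ depends only on $x_1,\dots,x_{k-1}$. On this event both $S_{k-1}$ and $S_k$ are invertible. We track the error vector
$$\xi_k=\Big(\operatorname{tr}\big[S_k^{-1}-T^{-1}\big],\ \operatorname{tr}\big[M^\top M(S_k^{-1}-T^{-1})\big]\Big)\in\mathbb R^2,\qquad \xi_0=0.$$
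Let $\mathbb E_k$, $\operatorname{Var}_k$ and $\operatorname{Cov}_k$ refer to the randomness of $x_k$ alone, with all other samples fixed.

**Lemma 3 (One replacement).** *There is a constant $C_1=C_1(\tau,K)$ such that, on $\Omega_k$, each coordinate $\Delta$ of $\xi_k-\xi_{k-1}$ satisfies*
$$|\mathbb E_k\Delta|\le C_1\Big(\frac{\|\xi_{k-1}\|}{n}+\frac p{n^3}\Big),\qquad \operatorname{Var}_k\Delta\le C_1\frac p{n^4}.$$

**Lemma 4 (A priori estimate).** *There is a constant $C_0=C_0(\tau)\ge1$ such that $\mathbb P(\Omega_n)\ge1-C_0/K$ whenever $1\le K\le n^{3/4}$.*

**Proof of (3).** Take $K=2C_0/\delta$ and $n_0=K^{4/3}$. For $n\ge n_0$, Lemma 4 gives $\mathbb P(\Omega_n)\ge1-\delta/2$. On $\Omega_k$, Lemma 3 gives
$$\begin{aligned}\mathbb E_k\|\xi_k\|^2&\le\Big(\Big(1+\frac{2C_1}n\Big)\|\xi_{k-1}\|+\frac{2C_1p}{n^3}\Big)^2+\frac{2C_1p}{n^4}\\&\le\Big(1+\frac{C_2}n\Big)\|\xi_{k-1}\|^2+\frac{C_2p}{n^4},\end{aligned}$$
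with $C_2=C_2(\tau,K)$. The second step uses $p\le n$ and $(a+b)^2\le(1+n^{-1})a^2+(1+n)b^2$.

Let $d_k=\mathbb E[\mathbf 1_{\Omega_k}\|\xi_k\|^2]$. Since $\Omega_k$ does not depend on $x_k$ and is contained in $\Omega_{k-1}$,
$$d_k\le\Big(1+\frac{C_2}n\Big)d_{k-1}+\frac{C_2p}{n^4},\qquad d_0=0.$$
Hence $d_n\le C_2e^{C_2}p/n^3$. By Markov's inequality, with probability at least $1-\delta$, the event $\Omega_n$ holds and
$$\|\xi_n\|^2\le\frac{2C_2e^{C_2}}{\delta}\cdot\frac p{n^3}.$$
The first coordinate of $\xi_n$ is $\operatorname{tr}S^{-1}-\operatorname{tr}T^{-1}$, so (3) follows from (1). ∎

### B.2 Self-consistent Equations

Existence and uniqueness follow by monotonicity, as in Yang et al. (2025). Substitute $\alpha_2=1-p/n-\alpha_1$ into the second equation of (2). As $\alpha_1$ runs over $[0,1-p/n]$, the left side increases continuously and strictly from $0$ to $1$. It thus equals $n_1/n$ at exactly one point, and that point is interior.

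The second equation of (2) can be written as
$$n\alpha_1\big(1+\operatorname{tr}[M^\top MT^{-1}]\big)=n_1.$$
Subtracting the second equation from the first gives
$$n\alpha_2=n_2-p+\sum_{i=1}^p\frac{\lambda_i^2\alpha_1}{\lambda_i^2\alpha_1+\alpha_2}=n_2-n\alpha_2\operatorname{tr}T^{-1}.$$
Consequently,
$$w_k=\frac1{1+\operatorname{tr}[A_kT^{-1}]}\le1\ \text{ for all }k,\qquad w_k\ge1-\frac p{n_2}\ge\frac\tau2\ \text{ for }k\le n_2.\tag{9}$$

### B.3 Proof of Lemma 3

In this proof, $\lesssim$ hides constants depending only on $\tau$ and $K$. Fix $x_1,\dots,x_{k-1}$ such that $\Omega_k$ holds. Write $x,A,w$ for $x_k,A_k,w_k$, and let $H=R_k^{-1}$ and $G=S_{k-1}^{-1}$. Then
$$\Delta=\operatorname{tr}[B(S_k^{-1}-G)],\qquad B\in\{I,M^\top M\}.$$
Define
$$U=x^\top HBHx,\qquad V=x^\top Hx,\qquad D=\frac1{1+V}\in(0,1],$$
and let $u=\mathbb E_kU=\operatorname{tr}[AHBH]$ and $v=\mathbb E_kV=\operatorname{tr}[AH]$. Since $N(H)\le K/n$, the bounds (5) and (7) give
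$$0\le u\lesssim\frac p{n^2}\le\frac1n,\qquad \operatorname{Var}_kU\lesssim\frac p{n^4},\qquad \operatorname{Var}_kD\le\operatorname{Var}_kV\lesssim\frac p{n^2}.\tag{10}$$
For the variance of $D$ we used that $t\mapsto1/(1+t)$ is 1-Lipschitz on $[0,\infty)$.

Since $G^{-1}=H^{-1}+wA$, we have $0\preceq G\preceq H$. Applying the resolvent identity twice gives
$$H-G=wHAH-w^2HAGAH.\tag{11}$$
By (6) and (11),
$$\Delta=wu-UD-r=u(w-D)-(U-u)D-r,\tag{12}$$
where $r=w^2\operatorname{tr}[BHAGAH]$ does not depend on $x$. By (5),
$$0\le r\le\operatorname{tr}[BHAHAH]\lesssim p/n^3.$$

Next we compare $w$ with $\mathbb E_kD$. By (11) and (5),
$$0\le\operatorname{tr}[A(H-G)]\le\operatorname{tr}[AHAH]\lesssim p/n^2.$$
Moreover, $\operatorname{tr}[A(G-T^{-1})]$ is one of the two coordinates of $\xi_{k-1}$. Using (8), (9), and the Lipschitz property again, we obtain
$$|w-\mathbb E_kD|\le\big|v-\operatorname{tr}[AT^{-1}]\big|+\operatorname{Var}_kV\lesssim\|\xi_{k-1}\|+\frac p{n^2}.\tag{13}$$

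Now take the mean and variance of (12). By (10), (13), and the Cauchy–Schwarz inequality,
$$|\mathbb E_k\Delta|\le u\,|w-\mathbb E_kD|+|\operatorname{Cov}_k(U,D)|+r\lesssim\frac{\|\xi_{k-1}\|}n+\frac p{n^3},$$
$$\operatorname{Var}_k\Delta\le2u^2\operatorname{Var}_kD+2\operatorname{Var}_kU\lesssim\frac p{n^4}.$$
This proves the lemma. ∎

### B.4 Proof of Lemma 4

In this proof, $C$ denotes constants depending only on $\tau$. The claim is trivial for $K\le C_0$. We may therefore assume that $K$, and hence $n$, exceeds any given constant depending on $\tau$. Let
$$\ell=\lfloor(n_2-p)/3\rfloor,\qquad m=p+2\ell\le n_2-\ell.$$
Assumption 1 gives $n_2-p\ge\tau^2n/4$, so $\ell\ge n/C$. We use only the target samples, for which $A_k=I$. For $k\le n_2$, let
$$W_k=\sum_{j\le k}x_jx_j^\top,\qquad Q_k=(I+W_k)^{-1}.$$

*Step 1: The trace.* We show that
$$\mathbb E\operatorname{tr}Q_k\le(1+\kappa)\frac k{k-p}\le C,\qquad p+\ell\le k\le m.\tag{14}$$
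For $j\le k$, let $H_j=(I+W_k-x_jx_j^\top)^{-1}$ and $V_j=x_j^\top H_jx_j$. By (6), we have $1/(1+V_j)=1-x_j^\top Q_kx_j$. Summing over $j$ gives
$$\sum_{j\le k}\frac1{1+V_j}=k-\operatorname{tr}[Q_kW_k]\ge k-p.$$
Multiplying by $\operatorname{tr}Q_k$ and using $Q_k\preceq H_j$, we obtain
$$(k-p)\operatorname{tr}Q_k\le\sum_{j\le k}\frac{\operatorname{tr}H_j}{1+V_j}.$$
Under $\mathbb E_j$, the variable $V_j$ has mean $v=\operatorname{tr}H_j$. Its variance is at most $\kappa\operatorname{tr}H_j^2\le\kappa v$, because $H_j\preceq I$. By (8),
$$\mathbb E_j\frac{\operatorname{tr}H_j}{1+V_j}\le\frac v{1+v}+\frac{\kappa v^2}{(1+v)^2}\le1+\kappa,$$
and (14) follows.

*Step 2: The fourth power.* We show that $\mathbb EN(Q_m)\le C/n$. Fix $k$ with $p+\ell\le k<m$. Write $Q=Q_k$, $P=Q_{k+1}$ and $x=x_{k+1}$, and let
$$U=x^\top Q^5x,\qquad V=x^\top Qx.$$
Since $0\preceq P\preceq Q$, we have $\operatorname{tr}[PF]\le\operatorname{tr}[QF]$ for every $F\succeq0$. Take $F=P^3$, $PQP$ and $QPQ$ in turn, and then apply (6):
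$$\operatorname{tr}P^4\le\operatorname{tr}[QP^3]\le\operatorname{tr}[QPQP]\le\operatorname{tr}[Q^3P]=\operatorname{tr}Q^4-\frac U{1+V}.\tag{15}$$

Under $\mathbb E_{k+1}$, the means of $U$ and $V$ are $u=\operatorname{tr}Q^5$ and $v=\operatorname{tr}Q$. By (7), their variances are at most $\kappa u^2$ and $\kappa v^2$, so $\mathbb E_{k+1}[UV]\le(1+\kappa)uv$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_{k+1}\frac U{1+V}\ge\frac{u^2}{\mathbb E_{k+1}[U(1+V)]}\ge\frac u{1+(1+\kappa)v}\ge\frac{pN(Q)^5}{1+(1+\kappa)\operatorname{tr}Q}.\tag{16}$$
By convexity of $t\mapsto t^4$,
$$\operatorname{tr}Q^4-\operatorname{tr}P^4\le4pN(Q)^3\big(N(Q)-N(P)\big).$$
Combining this with (15) and (16) yields
$$N(Q)-\mathbb E_{k+1}N(P)\ge\frac{N(Q)^2}{4\big(1+(1+\kappa)\operatorname{tr}Q\big)}.$$

Let $y_k=\mathbb EN(Q_k)\in(0,1]$. Take expectations, and apply the Cauchy–Schwarz inequality and (14):
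$$y_k-y_{k+1}\ge\frac{y_k^2}{4\big(1+(1+\kappa)\,\mathbb E\operatorname{tr}Q_k\big)}\ge\frac{y_k^2}C\ge\frac{y_ky_{k+1}}C.$$
Thus $1/y_k$ grows by at least $1/C$ in each of these $\ell$ steps. Hence $y_m\le C/\ell$, which proves the claim.

*Step 3: Removing the regularization.* If $k\le m$, then $R_k$ still contains the terms $w_jI$ with $m<j\le n_2$. By (9), $R_k\succeq(\tau\ell/2)I$. Hence $N(R_k^{-1})\le C/n\le K/n$ deterministically.

If $k>m$, then $R_k\succeq W_m$. By Step 2 and Markov's inequality, the event $N(Q_m)\le K/(2n)$ has probability at least $1-C/K$. On this event, since $K\le n^{3/4}$,
$$\|Q_m\|\le p^{1/4}N(Q_m)\le\tfrac12.$$
This means that $W_m\succeq I$, and so $R_k\succeq W_m\succeq\frac12(I+W_m)$. Therefore $R_k\succ0$ and
$$N(R_k^{-1})\le2N(Q_m)\le K/n$$
for all $k>m$ simultaneously. Thus $\Omega_n$ holds on this event. This proves Lemma 4 and completes the proof of Theorem 2. ∎
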